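# The Price of Determinism for Fractional Set Cover in the Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indyk et al. gave a randomized streaming algorithm that $(1+\varepsilon)$-approximates Fractional Set Cover on $n$ elements and $m$ sets in $p$ passes and $\widetilde O(mn^{O(1/p\varepsilon)}+n)$ space. We show that this trade-off cannot be achieved deterministically. Fix $0<\delta\le 1/2$, and let $n\le m\le 2^{\sqrt n}$ and $n^{-\delta/50}\le\varepsilon\le 1/2$. Every deterministic algorithm with $(mn)^{1-\delta}$ bits of memory needs $\Omega\big(\frac{\log n}{\varepsilon\log(\log n/\varepsilon)}\big)$ passes, even in the set arrival model and even to estimate the optimal value. For $m=\mathrm{poly}(n)$ and $\varepsilon\ge(\log n)^{-0.99}$ we give a matching deterministic algorithm, which takes exponential time and also handles edge arrivals. In this range, for every space bound between $mn^{0.01}$ and $mn^{0.99}$, the deterministic pass complexity is $\Theta\big(\frac{\log n}{\varepsilon\log\log n}\big)$, whereas $O(1/\varepsilon)$ passes suffice with randomness.

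**Keywords and phrases** Streaming Algorithms, Fractional Set Cover, Lower Bounds, Derandomization

## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal U$ of $n$ elements and a family $\mathcal F$ of $m$ sets whose union is $\mathcal U$. A *fractional cover* gives each set a value $x_S\ge0$ so that $\sum_{S\ni e}x_S\ge1$ for every element $e$. Fractional Set Cover asks for a fractional cover of minimum total value, which we denote by $\mathrm{OPT}$. A streaming algorithm reads the input in a few sequential passes, using much less than $mn$ memory. In the *set arrival* model the sets appear whole. In the *edge arrival* model each pair $(e,S)$ with $e\in S$ appears once, in arbitrary order.

Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee [13] gave two $(1+\varepsilon)$-approximation algorithms for this problem. The first is deterministic and makes $O(\mathrm{OPT}\cdot\log n/\varepsilon^2)$ passes. The second, their main result, makes $p$ passes in $\widetilde O(mn^{O(1/p\varepsilon)}+n)$ space. It draws random elements in advance and uses them to simulate many rounds of multiplicative weights in one pass.

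Is this sampling essential? For constant-factor approximation of *integral* Set Cover, randomness is known to be necessary [10]. The relaxation is much easier, however: deterministic LP solvers handle it in near-linear space and polylogarithmically many passes [11]. One could therefore hope that polynomially more memory brings the number of passes down to a constant, as it does for randomized algorithms.

### 1.1 Our Results

We rule this out. An *$\alpha$-estimate* is a number between $\mathrm{OPT}$ and $\alpha\cdot\mathrm{OPT}$. Logarithms are in base 2.

▶ **Theorem 1.1.** *Fix $0<\delta\le1/2$, let $n$ be sufficiently large, and let $n\le m\le2^{\sqrt n}$. Consider a deterministic algorithm with at most $(mn)^{1-\delta}$ bits of memory in the set arrival model.*

*(a) If it computes a $(1+\varepsilon)$-estimate, where $n^{-\delta/50}\le\varepsilon\le1/2$, then it makes more than $\dfrac{\delta^2\log n}{100\,\varepsilon\log(\log n/\varepsilon)}$ passes.*

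*(b) If it computes an $\alpha$-estimate, where $\alpha\ge1$, then it makes more than $\dfrac{\delta^2\log n}{100\log(\alpha\log n)}$ passes.*

*Both bounds also hold for estimating the size of a minimum integral cover.*

By part (b), a deterministic algorithm with this much memory and a constant number $p$ of passes has approximation ratio $n^{\Omega(1/p)}$. Ratio $(p+1)n^{1/(p+1)}$ is already achievable deterministically in $\widetilde O(n)$ space on set arrival streams [8]. Thus the additional memory can improve only the constant in the exponent.

Our second result shows that part (a) is tight when $\varepsilon$ is not too small.

▶ **Theorem 1.2.** *Fix $0<\gamma<1$, and let $m\le n^{O(1)}$ and $(\log n)^{\gamma-1}\le\varepsilon\le1/2$. There is a deterministic algorithm that returns a $(1+\varepsilon)$-approximate fractional cover in $O\big(\frac{\log n}{\varepsilon\log\log n}\big)$ passes, using $O((m+n)n^\gamma)$ bits and exponential time. It works for both set arrivals and edge arrivals.*

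If $m\le n^c$, then $mn^{1-\gamma}\le(mn)^{1-\gamma/(c+1)}$. The two theorems therefore combine as follows.

▶ **Corollary 1.3.** *Fix $0<\gamma\le1/2$, and let $n\le m\le n^{O(1)}$ and $(\log n)^{\gamma-1}\le\varepsilon\le1/2$. For every space bound between $mn^\gamma$ and $mn^{1-\gamma}$ bits, and in both arrival models, the deterministic pass complexity of $(1+\varepsilon)$-approximate Fractional Set Cover is*
$$\Theta\Big(\frac{\log n}{\varepsilon\log\log n}\Big).$$

Throughout this range the algorithm of [13] needs only $O(1/\varepsilon)$ passes. For smaller $\varepsilon$ we do not determine the exact bound. When $m=\mathrm{poly}(n)$, Theorem 1.1(a) is still within an $O(\log^2 n)$ factor of the number of passes obtained from [11].

### 1.2 Related work

**Randomized algorithms for Set Cover.** Element sampling yields a logarithmic approximation in $p$ passes and $\widetilde O(mn^{O(1/p)}+n)$ space for constant $p$ [10, 12]. Tight lower bounds are known for one pass [4] and for sublogarithmic ratios [1]; see also [15]. The work closest to ours is that of Assadi and Sundaresan [5]. They prove that $\alpha$-approximation in $p$ passes requires $\widetilde\Omega(\frac m\alpha(\frac n\alpha)^{1/p})$ space, for $p\ll\log n/\log\log n$ and, roughly, $p\le\alpha\ll n^{1/(p+1)}$. Their bound applies to randomized algorithms, so at space $mn^{0.01}$ it excludes only a constant number of passes.

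**Deterministic algorithms for Set Cover.** Demaine et al. [10] show that a deterministic constant-factor approximation of the integral problem in a constant number of passes needs $\Omega(mn)$ space. Theorem 1.1 has a somewhat smaller space bound, but it applies to the relaxation and to ratios as large as $n^{\Omega(1/p)}$. Chakrabarti and Wirth [8] give the algorithm mentioned above and prove it essentially optimal for $\widetilde O(n)$ space. The space bound in their hard instances is about $m^{1/p}$.

**Covering LPs.** Bhattacharya, Kiss and Saranurak [7] give deterministic streaming algorithms with polylogarithmically many passes for fixed $\varepsilon$. Diakonikolas and Kornowski [11] solve covering LPs deterministically with $O(\log^2(mn/\varepsilon)/\varepsilon)$ matrix-vector products, each of which takes one pass. They also prove that $\Omega(\log(1/\varepsilon)/\varepsilon)$ products are necessary. That is an oracle bound, and it does not constrain general streaming algorithms.

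### 1.3 Our Techniques

**Lists with long names.** We first consider following a linked list whose nodes have $L$-bit names, where $L$ is close to $n$. A randomized algorithm can hash the names and store the whole input in one pass. Against a deterministic algorithm, an adversary can leave it undecided whether different copies of a name are equal. This lets it postpone choosing which arc continues the list. We place the nodes in a de Bruijn graph, so that a constant number of steps per pass suffices to move the list away from all names the algorithm has learned.

The argument combines the fooling-set argument for Equality with the round-by-round analysis of pointer chasing [16]. Pointers were previously hidden behind set intersection in [3], and simulation theorems with Equality gadgets were studied in [14].

**Sliding windows.** Following [5], we associate a random subset of elements with each name, and represent an arc by the subset of its tail minus that of its head. Each layer then costs a multiplicative factor in the universe size, which limits the list to about $\log n/\log\log n$ layers. To gain the factor $1/\varepsilon$, we let each element depend only on a window of $r$ consecutive layers. A list of $k$ layers then gives a gap of about $1+r/k$, while the universe grows exponentially only in $r$.

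**The algorithm.** We replace element sampling by a deterministic sketch, built by merge-and-reduce [6]. The sketch can overlook a small fraction of the sets. We therefore keep weights on the sets as well as on the elements, and raise the weights of overlooked sets in the manner of Clarkson [9] (see also [2]). Each call to the sketch makes progress on one of the two weight vectors. Balancing the two kinds of calls gives the $\log\log n$ saving.

## 2 A Deterministic Lower Bound for List Traversal

In the lower bounds, an algorithm with $b$ bits of memory has at most $2^b$ states between consecutive stream items. Its transitions are arbitrary and may depend on the pass number and the position in the stream. Its answer is a function of its final state.

▶ **Definition 2.1.** A *$k$-layer list* over a set $\Omega$ of names is a stream of arcs $(j,a,a')$, each with a layer $j\in[k]$, a tail $a\in\Omega$ and a head $a'\in\Omega$. It satisfies the following promise.

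- Layer 1 has exactly one arc, $(1,v_0,v_1)$.
- For $2\le j\le k-1$, exactly one arc of layer $j$ has tail $v_{j-1}$. Its head is denoted $v_j$.

The list is *complete* if some arc of layer $k$ has tail $v_{k-1}$, and *broken* otherwise.

▶ **Theorem 2.2.** *Let $p,h,L\ge1$ and $d\ge2$ be integers, and put $k=ph+2$ and $\Omega=[d]^h\times\{0,1\}^L$. A deterministic $p$-pass algorithm that decides completeness of $k$-layer lists over $\Omega$ needs more than $d^{h-1}L/(8pk)$ bits. This holds for lists with a fixed number of arcs, which is at most $kd^{h+1}$.*

### 2.1 The hard inputs

Let $V=[d]^h$ and $N=d^h$. For $u\in V$ and $c\in[d]$, obtain $u\circ c$ by deleting the first digit of $u$ and appending $c$.

A *position* is a pair $(j,u)$ with level $1\le j\le k-1$ and $u\in V$. A *labeling* $X$ assigns a string $X_j(u)\in\{0,1\}^L$ to each position. It gives that position the name $X[j,u]=(u,X_j(u))$. Fix an arbitrary name $v_0$.

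**Segments.** The stream presents the layers in the order $k,k-1,\dots,1$ and is divided into segments.

- Layer $k$ is one segment. When *filled from* $X$, it holds the arcs $(k,X[k-1,u],v_0)$ for $u\in V$.
- Each layer $2\le j\le k-1$ has $d$ segments $(j,c)$, one for each $c\in[d]$. When filled from $X$, segment $(j,c)$ holds the arcs $(j,X[j-1,u],X[j,u\circ c])$ for $u\in V$.
- Layer 1 is one segment with a single arc.

Arcs within a segment are ordered by $u$. There are at most $kd$ segments and at most $kd^{h+1}$ arcs. Different segments may be filled from different labelings.

For $1\le i\le p$, *block $i$* consists of layers $(i-1)h+2,\dots,ih+1$. Block $p+1$ is layer $k$.

**Good nodes.** Let $\mathcal G$ be a family of labelings. A position $(j,u)$ is *live* in $\mathcal G$ if $X_j(u)$ is not constant over $X\in\mathcal G$, and *dead* otherwise.

Let $0\le i<p$ and $j=ih+1$. A *route* from $u$ is a sequence $u_j=u,u_{j+1},\dots,u_{j+h}$ in which each node is obtained from the previous one by an operation $\circ\,c$. There are $N$ routes from $u$, and they have distinct endpoints. A route is *clear* if the positions $(j,u_j),\dots,(j+h-1,u_{j+h-1})$ are all live.

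We call $u$ *$i$-good* for $\mathcal G$ if at least half of its routes are clear. We call $u$ *$p$-good* if $(k-1,u)$ is live.

▶ **Lemma 2.3.** *Let $0\le i\le p$. If at most $N/8$ positions of level at least $ih+1$ are dead, then at least $3N/4$ nodes are $i$-good.*

**Proof.** The case $i=p$ is immediate. Otherwise, choose $u$ and a route from $u$ uniformly at random. Every node of the route is uniform in $V$, so the route fails to be clear with probability at most $1/8$. Markov's inequality gives the claim. ◀

### 2.2 The adversary

**Proof of Theorem 2.2.** Suppose the algorithm has $b\le NL/(8pkd)$ bits, and put $C=kdb$.

We build a *record* of the memory states at all segment boundaries, one pass at a time. A filling of a segment *agrees* with the record if, in every recorded pass, it takes the recorded state before the segment to the recorded state after it. If all segments agree, then the algorithm follows the record.

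After recording $i$ passes, we maintain families of labelings $\mathcal H_i\subseteq\mathcal G_i$ and nodes $u_1,\dots,u_{ih+1}$ with the following properties.

1. All labelings in $\mathcal H_i$ coincide on levels $1,\dots,ih+1$, and $|\mathcal H_i|\ge2^{LN(p-i)h-iC}$.
2. Layer 1 and blocks $1,\dots,i$ are fixed and agree with the record. They satisfy the promise of Definition 2.1 with $v_j=X[j,u_j]$ for $X\in\mathcal H_i$.
3. Every other segment agrees with the record when filled from any labeling in $\mathcal G_i$.
4. The node $u_{ih+1}$ is $i$-good for $\mathcal G_i$.

Initially $\mathcal G_0$ contains all labelings, and $\mathcal H_0$ contains those with $X_1\equiv0^L$. Choose any $u_1$, and let the arc of layer 1 be $(1,v_0,(u_1,0^L))$. Now suppose that the properties hold for some $i<p$.

*Reading the distant blocks.* Blocks $p+1,\dots,i+2$ form a prefix of the stream. For each $X\in\mathcal H_i$, fill this prefix from $X$ and run pass $i+1$ on it, starting from the last recorded state (the initial state if $i=0$). At most $2^C$ sequences of boundary states can occur. Record a most frequent one, and let $\mathcal G_{i+1}\subseteq\mathcal H_i$ consist of the labelings that produce it. Then
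$$|\mathcal G_{i+1}|\ge2^{LN(p-i)h-(i+1)C}.$$

There are $N(p-i)h$ positions of level greater than $ih+1$. If $D$ of them are dead in $\mathcal G_{i+1}$, then $|\mathcal G_{i+1}|\le2^{L(N(p-i)h-D)}$. Hence $D\le pC/L\le N/8$.

*Choosing the route.* By Lemma 2.3, at least $3N/4$ nodes are $(i+1)$-good for $\mathcal G_{i+1}$. By property 4, at least $N/2$ nodes are endpoints of routes from $u_{ih+1}$ that are clear in $\mathcal G_i$. Some node is of both kinds. Let $u_{ih+1},\dots,u_{(i+1)h+1}$ be the route to it. This establishes property 4 for $i+1$.

Let $\mathcal H_{i+1}$ be a largest subfamily of $\mathcal G_{i+1}$ whose members coincide on levels $ih+2,\dots,(i+1)h+1$. This loses a factor of at most $2^{LNh}$, which establishes property 1.

*Fixing block $i+1$.* Take any $X\in\mathcal H_{i+1}$. For each $j=ih+1,\dots,(i+1)h$, let $c$ be the digit with $u_{j+1}=u_j\circ c$. Since $(j,u_j)$ is live in $\mathcal G_i$, some $X'\in\mathcal G_i$ has $X'_j(u_j)\ne X_j(u_j)$. Fill segment $(j+1,c)$ from $X$, and fill the other segments of layer $j+1$ from $X'$.

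Exactly one arc of this layer now has tail $X[j,u_j]$, and its head is $X[j+1,u_{j+1}]$. Both $X$ and $X'$ lie in $\mathcal G_i$, so by property 3 these fillings agree with the first $i$ passes.

All segments after the prefix are now fixed. Finish pass $i+1$ on them and record the states. This establishes property 2. Property 3 holds for pass $i+1$ by the choice of $\mathcal G_{i+1}$, and for earlier passes because $\mathcal G_{i+1}\subseteq\mathcal G_i$.

*The last layer.* After $p$ passes only layer $k$ is unfixed. Take $X\in\mathcal H_p$. By property 4, some $X'\in\mathcal G_p$ differs from $X$ at position $(k-1,u_{k-1})$. Filling layer $k$ from $X$ gives a complete list, and filling it from $X'$ gives a broken one. Both inputs follow the record, so the algorithm gives the same answer on both. ◀

## 3 From List Traversal to Fractional Set Cover

In this section we prove Theorem 1.1. The main step is the following reduction.

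▶ **Lemma 3.1.** *Let $k\ge2$ and $r\ge1$ be integers, let $0<\rho<1$ and $|\Omega|\ge2$, and suppose that*
$$n\ge50(k+r)^2\rho^{-\min(k,r)}\log|\Omega|.\tag{1}$$
*One can assign a subset of $\mathcal U$ to every possible arc, and choose $k+r-1$ further sets, so that the following holds for every $k$-layer list over $\Omega$. The sets of its arcs, together with the further sets, form a feasible instance, and:*

- *if the list is complete, there is an integral cover of size at most $k$;*
- *if the list is broken, then $\mathrm{OPT}\ge(k+r-1)/(1+4r\rho)$.*

### 3.1 The window set system

Partition $\mathcal U$ as evenly as possible into $k+r-1$ *windows* $\mathcal U_t$, for $t=1-r,\dots,k-1$. The *interior* of window $t$ is
$$I_t=\{j:\max(t,0)<j<\min(t+r,k)\}.$$

Each $e\in\mathcal U_t$ has a *test* $\varphi_e:\{0,\dots,k\}\times\Omega\to\{0,1\}$. We set $\varphi_e(j,\cdot)=1$ for $j\le\max(t,0)$ and $\varphi_e(j,\cdot)=0$ for $j\ge\min(t+r,k)$. The next lemma, proved in Section A.1, supplies the remaining values. One choice works for all sequences of names, which makes the reduction deterministic.

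▶ **Lemma 3.2.** *Under (1), the tests can be chosen so that the following holds for every $t$ and every sequence of names $(v_j)_{j\in I_t}$. The set*
$$E_t=\{e\in\mathcal U_t:\varphi_e(j,v_j)=1\text{ for all }j\in I_t\}$$
*is nonempty. Moreover, for every $j\in I_t$ and $a\ne v_j$, at most $4\rho|E_t|$ of its elements have $\varphi_e(j,a)=1$.*

**Proof of Lemma 3.1.** Assign to the arc $(j,a,a')$ the set
$$\{e\in\mathcal U:\varphi_e(j-1,a)=1\text{ and }\varphi_e(j,a')=0\}.$$
The further sets are the windows themselves, so the instance is feasible.

A complete list contains a path $v_0,\dots,v_k$. For each $e$, the sequence $\varphi_e(j,v_j)$ starts at 1 and ends at 0. Hence the $k$ sets of the path cover $\mathcal U$.

Now suppose the list is broken, and define the sets $E_t$ from its names $v_1,\dots,v_{k-1}$. Spread one unit of weight uniformly over each $E_t$. The total weight is $k+r-1$. By weak duality, it suffices to show that every set has weight at most $1+4r\rho$. There are three cases.

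- A window has weight 1.
- Consider a path arc $(j,v_{j-1},v_j)$, where $j\le k-1$. For $e\in E_t$ and $0\le i\le k-1$, we have $\varphi_e(i,v_i)=1$ exactly when $i<t+r$. So the set of this arc meets $E_t$ only if $t=j-r$, and its weight is at most 1.
- Every other arc $(j,a,a')$ has $j\ge2$ and $a\ne v_{j-1}$. Its set can meet $\mathcal U_t$ only if $t\le j-1<t+r$. The window $t=j-1$ contributes at most 1. Each of the at most $r-1$ others has $j-1\in I_t$, and contributes at most $4\rho$ by Lemma 3.2. ◀

### 3.2 Final Step: Choosing the Parameters

**Proof of Theorem 1.1.** Suppose the algorithm makes $p\ge1$ passes, where $p$ is at most the bound in (a) or (b). Put $h=\lceil4/\delta\rceil$ and $k=ph+2\le9p/\delta$. We first choose $r$ and $\rho$ so that the algorithm distinguishes the two cases of Lemma 3.1 and
$$k+r\le n^{\delta/20},\qquad\rho^{-\min(k,r)}\le n^{\delta/2}.\tag{2}$$

*Part (a).* Let $\Lambda=\log(\log n/\varepsilon)$, $r=\lceil4\varepsilon k\rceil+1$ and $\rho=\varepsilon/(4r)$. A broken list gives
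$$\mathrm{OPT}\ge\frac{1+4\varepsilon}{1+\varepsilon}\,k>(1+\varepsilon)k.$$
The bound on $p$ gives $r\le0.36\,\delta\log n/\Lambda+2\le(\log n)/4$. Thus $1/\rho\le2^\Lambda$, and
$$\rho^{-r}\le n^{0.36\delta}(\log n/\varepsilon)^2\le n^{\delta/2}.$$
Also $k+r\le\log n/\varepsilon\le n^{\delta/20}$.

*Part (b).* Let $r=\lceil2\alpha k\rceil+1\le3\alpha k$ and $\rho=1/(4r)$. A broken list gives $\mathrm{OPT}\ge(k+2\alpha k)/2>\alpha k$. The bound on $p$ gives
$$k\le\frac{0.09\,\delta\log n}{\log(\alpha\log n)}\le\frac{\log n}{12}.$$
Hence $k+r\le1/\rho\le\alpha\log n$ and $\rho^{-k}\le n^{0.09\delta}$. Since $p\ge1$, the bound on $p$ also forces $\alpha\log n\le n^{\delta^2/100}$. So (2) holds again.

In both parts the small cover is integral and the lower bound is fractional. An estimate of the integral optimum therefore distinguishes the two cases as well.

*The space bound.* Let $L=\lfloor n^{1-3\delta/4}\rfloor$ and $d=\lfloor(m/2k)^{1/(h+1)}\rfloor\ge2$, and take $\Omega$ as in Theorem 2.2. Since $\log m\le\sqrt n\le L$, we have $\log|\Omega|\le2L$. By (2), the right side of (1) is at most $100n^{1-0.15\delta}\le n$. So Lemma 3.1 applies.

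The lists of Theorem 2.2 have at most $kd^{h+1}\le m/2$ arcs. Replace each arc by its set, and append the windows, repeating them until there are exactly $m$ sets. The algorithm now decides completeness in $p$ passes with no additional memory. By Theorem 2.2 its memory exceeds
$$\frac{d^{h-1}L}{8pk}\ \ge\ \frac{m^{1-\delta/2}\,n^{1-3\delta/4}}{2^{h+4}k^3}\ \ge\ \frac{m^{1-\delta/2}\,n^{1-0.9\delta}}{2^{h+4}}\ >\ (mn)^{1-\delta},$$
a contradiction. ◀

## 4 A Matching Deterministic Algorithm

We now prove Theorem 1.2. It suffices to treat edge arrivals and large $n$.

Let $\mathbf A$ be the $n\times m$ incidence matrix, and let $\|\cdot\|$ denote the $\ell_1$ norm. Write $(a)_+=\max(a,0)$ and $\mathbf y(S)=\sum_{e\in S}y_e$. The *deficit* of $e$ under $\mathbf x\ge\mathbf 0$ is $z_e(\mathbf x)=(1-(\mathbf{Ax})_e)_+$.

The lemmas below count stored numbers. Section A.3 checks that polylogarithmically many bits suffice for each number.

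### 4.1 A Sketch-Based Oracle

The following sketch is a standard application of merge-and-reduce. Its proof is in Section A.2.

▶ **Lemma 4.1.** *Let $\mathbf u\in\mathbb R^n_{\ge0}$, $\mathbf c\in\mathbb R^m_{\ge0}$ and $0<\eta<1$. In one pass and $\widetilde O((m+n)/\eta^2)$ space, one can deterministically compute a nonnegative matrix $\mathbf B$ such that $\mathbf u^\top\mathbf{Bc}=\mathbf u^\top\mathbf{Ac}$ and*
$$|\mathbf y^\top(\mathbf A-\mathbf B)\mathbf x|\le\eta\,\mathbf u^\top\mathbf{Ac}\qquad\text{for all }\mathbf 0\le\mathbf y\le\mathbf u,\ \mathbf 0\le\mathbf x\le\mathbf c.$$

We apply it to the covering problem in which element $e$ may be left uncovered at a penalty $u_e$. The oracle returns a primal solution and a dual solution. The dual solution is nearly feasible only on average, under a distribution $\mathbf q$ on the sets.

▶ **Lemma 4.2.** *Let $\mathbf u\ge\mathbf 0$, let $\mathbf q$ be a probability vector on $\mathcal F$, and let $s\ge2$ be an integer. A deterministic procedure* **oracle**$(\mathbf u,\mathbf q)$*, using two passes and $\widetilde O((m+n)s^8)$ space, returns $\mathbf x,\mathbf y\ge\mathbf 0$ such that*

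*(i) $\|\mathbf x\|+\mathbf u^\top\mathbf z(\mathbf x)\le\|\mathbf y\|+\|\mathbf u\|/s$;*

*(ii) $u_ez_e(\mathbf x)\le y_e\le u_e$ for every $e$;*

*(iii) $\sum_Sq_S(\mathbf y(S)-1)_+\le1/s$.*

**Proof.** Put $U=\|\mathbf u\|$. If $U=0$, return zero vectors. Otherwise we begin with a weighted form of the preprocessing in [13]. Call $e$ *common* if $(\mathbf{Aq})_e\ge2s/U$, and *rare* otherwise. One pass classifies the elements. The vector $\mathbf x^{\rm cmn}=\frac U{2s}\mathbf q$ covers all common elements.

Let $\mathbf u'$ equal $\mathbf u$ on rare elements and zero elsewhere, and let $\mathbf c=4sU\mathbf q$. Then $\mathbf u'^\top\mathbf{Ac}\le8s^2U$. Apply Lemma 4.1 to $\mathbf u'$ and $\mathbf c$ with $\eta=1/(96s^4)$. The error is at most $\Delta=U/(12s^2)$.

Consider the game
$$\Phi_{\mathbf B}(\mathbf x,\mathbf y)=\|\mathbf x\|+\|\mathbf y\|-\mathbf y^\top\mathbf{Bx},\qquad\mathbf 0\le\mathbf x\le\mathbf c,\quad\mathbf 0\le\mathbf y\le\mathbf u'.$$
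The *gap* of a pair $(\hat{\mathbf x},\hat{\mathbf y})$ is $\max_{\mathbf y}\Phi_{\mathbf B}(\hat{\mathbf x},\mathbf y)-\min_{\mathbf x}\Phi_{\mathbf B}(\mathbf x,\hat{\mathbf y})$. By the minimax theorem, some pair has gap zero.

Round the coordinates of that pair to multiples of $c_S/G$ and $u'_e/G$, where $G=252s^4$. The gap becomes at most $(\|\mathbf c\|+\|\mathbf u'\|+2\mathbf u'^\top\mathbf{Bc})/G\le\Delta$. Exhaustive search over this grid therefore finds a pair $(\hat{\mathbf x},\hat{\mathbf y})$ of gap at most $\Delta$, within the space bound.

For $\Phi_{\mathbf A}$, this pair has gap at most $3\Delta$. With $\hat{\mathbf z}=\mathbf z(\hat{\mathbf x})$, this says that
$$\Big(\|\hat{\mathbf x}\|+\mathbf u'^\top\hat{\mathbf z}\Big)-\Big(\|\hat{\mathbf y}\|-\sum_Sc_S(\hat{\mathbf y}(S)-1)_+\Big)\le\frac U{4s^2}.\tag{3}$$

Return $\mathbf x=\hat{\mathbf x}+\mathbf x^{\rm cmn}$ and $y_e=\max(\hat y_e,u'_e\hat z_e)$. Every element satisfies $u_ez_e(\mathbf x)\le u'_e\hat z_e$. This gives (ii), and together with (3) it gives (i).

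For (iii), inequality (3) implies $\sum_Sc_S(\hat{\mathbf y}(S)-1)_+\le2U$. Hence $\sum_Sq_S(\hat{\mathbf y}(S)-1)_+\le1/(2s)$. The value $\Phi_{\mathbf A}(\hat{\mathbf x},\hat{\mathbf y})$ lies between the two bracketed terms of (3), so
$$\|\mathbf y-\hat{\mathbf y}\|\le\sum_e(u'_e-\hat y_e)\hat z_e\le\|\hat{\mathbf x}\|+\mathbf u'^\top\hat{\mathbf z}-\Phi_{\mathbf A}(\hat{\mathbf x},\hat{\mathbf y})\le\frac U{4s^2}.$$
The vector $\mathbf y-\hat{\mathbf y}$ is supported on rare elements. It therefore adds at most $\frac{2s}U\cdot\frac U{4s^2}=\frac1{2s}$ to the sum in (iii). ◀

### 4.2 Removing Heavy Sets

Property (iii) allows a few sets to have very large $\mathbf y(S)$. The next lemma will let us bound these values at a small cost. Put $J=\lfloor\log_sm\rfloor+1$.

▶ **Lemma 4.3.** *Let $\boldsymbol\pi$ be a probability vector on $\mathcal U$ and let $\tau>0$. A deterministic procedure* **trim**$(\boldsymbol\pi,\tau)$*, using $O(J)$ passes and $\widetilde O((m+n)s^8)$ space, returns $\mathbf x^0\ge\mathbf 0$ and $R\subseteq\mathcal U$ such that*

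- *$\|\mathbf x^0\|\le\tau$, and $\mathbf x^0$ covers every element outside $R$;*
- *$\boldsymbol\pi(S\cap R)\le16J/\tau$ for every $S\in\mathcal F$.*

**Proof.** Let $\lambda=\tau/(4J)$, and start with $R=\mathcal U$ and $\mathbf x^0=\mathbf 0$. In each round, let $\mathbf u$ equal $\lambda\boldsymbol\pi$ on $R$ and zero elsewhere. Use one pass to find the family $H=\{S:\mathbf u(S)>4\}$. If it is empty, stop; the second property then holds.

Otherwise call **oracle** with $\mathbf q$ uniform on $H$. Add $2\mathbf x$ to $\mathbf x^0$, and delete from $R$ all elements with $(\mathbf{Ax})_e\ge1/2$. By (i) and (ii), the added cost is at most $4\lambda$.

By (ii), each remaining element has $y_e\ge u_e/2$. A set that stays in $H$ thus has $\mathbf y(S)>2$. By (iii), at most a $1/s$ fraction of $H$ stays, and no new set can enter. Hence $H$ is empty after at most $J$ calls, and the total cost is at most $4\lambda J=\tau$. ◀

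### 4.3 Final Step: Reweighting Both Elements and Sets

Set
$$\beta=\frac1{\lceil8/\varepsilon\rceil},\qquad M=\lceil(\log n)^{\gamma/2}\rceil,\qquad\sigma=\lceil n^{\gamma/20}\rceil,\qquad s=\sigma^2,$$
$$T=\Big\lceil\frac{\ln n}{\beta\ln M}\Big\rceil,\qquad W=\frac{32MJ}\beta.$$
Then $\beta\le1/16$ and $J=O(1)$. For large $n$ we also have $M\ge3$ and $\sigma\ge2W/\beta^2$.

We run **cover**$(\ell)$, shown in Figure 1, in parallel for all guesses $\ell=(1+\beta)^i$ with $0\le i\le\lceil\log_{1+\beta}n\rceil$. The output is the cheapest solution returned.

> **cover**$(\ell)$:
>
> Give every element and every set weight 1. Throughout, $\boldsymbol\pi$ and $\mathbf q$ denote the current element weights and set weights, each normalized to sum to 1.
>
> For $t=1,\dots,T$:
>
> 1. Let $(\mathbf x^0,R)\leftarrow$ **trim**$(\boldsymbol\pi,\beta\ell)$. Let $\mathbf u$ equal $2M\ell\boldsymbol\pi$ on $R$ and zero elsewhere.
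> 2. Let $(\mathbf x,\mathbf y)\leftarrow$ **oracle**$(\mathbf u,\mathbf q)$.
> 3. If $\|\mathbf y\|>(1+2\beta)\ell$, *reject*: in one pass, find all sets with $\mathbf y(S)>1+\beta$, multiply their weights by $\sigma$, and go back to step 2. Abort once the total number of rejections, over all $t$, exceeds $4WJ/\beta$.
> 4. Let $\mathbf x^t$ be $\mathbf x+\mathbf x^0$ with its entries rounded up to multiples of $\beta/m$. Put $\zeta_t=\boldsymbol\pi^\top\mathbf z(\mathbf x^t)$.
> 5. Multiply the weight of each element $e$ by $1+(M-1)z_e(\mathbf x^t)$.
>
> Return $\bar{\mathbf x}/(1-\beta-M\zeta)$, where $\bar{\mathbf x}$ and $\zeta$ are the averages of $\mathbf x^t$ and $\zeta_t$ over $t=1,\dots,T$.

**Figure 1** The deterministic algorithm for a guess $\ell$ of the optimum.

▶ **Lemma 4.4.** *If $\ell\ge\mathrm{OPT}$, then* **cover**$(\ell)$ *does not abort.*

**Proof.** Let $\mathbf x^*$ be an optimal fractional cover. Consider a rejection, and let $F=\{S:\mathbf y(S)>1+\beta\}$. By (ii) and Lemma 4.3, every set has $\mathbf y(S)\le\mathbf u(S)\le W$. Therefore
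$$(1+2\beta)\ell<\|\mathbf y\|\le\sum_Sx^*_S\,\mathbf y(S)\le(1+\beta)\ell+W\sum_{S\in F}x^*_S.$$
So $F$ carries at least a $\beta/W$ fraction of the mass of $\mathbf x^*$. By averaging, after $Q$ rejections some set has had its weight raised at least $Q\beta/W$ times.

On the other hand, (iii) gives $\sum_{S\in F}q_S\le1/(\beta s)$. Each rejection thus multiplies the total set weight by at most $1+1/(\beta\sigma)$. Consequently
$$\frac{Q\beta}W\ln\sigma\le\ln m+\frac Q{\beta\sigma}\le\ln m+\frac{Q\beta}{2W}\ln\sigma.$$
It follows that $Q\le2W\ln m/(\beta\ln\sigma)\le4WJ/\beta$. ◀

▶ **Lemma 4.5.** *If* **cover**$(\ell)$ *does not abort, it returns a fractional cover of value at most $\kappa\ell$, where $\kappa=(1+5\beta)/(1-\beta)$.*

**Proof.** Consider step 4. We have $\|\mathbf y\|\le(1+2\beta)\ell$ and $\|\mathbf u\|/s\le\beta\ell$. Trimming and rounding each cost at most $\beta\ell$, and elements outside $R$ have no deficit. Hence (i) gives $\|\mathbf x^t\|+2M\ell\zeta_t\le(1+5\beta)\ell$. Averaging over $t$,
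$$\|\bar{\mathbf x}\|\le(1+5\beta-2M\zeta)\ell.\tag{4}$$
In particular $M\zeta\le(1+5\beta)/2<1-\beta$, so the final scaling factor is positive.

The total element weight at the end is at most $n\exp(MT\zeta)$. Since $1+(M-1)z\ge M^z$ for $z\in[0,1]$, the final weight of $e$ is at least $M^{\sum_tz_e(\mathbf x^t)}$. Thus
$$\frac1T\sum_tz_e(\mathbf x^t)\le\frac{\ln n}{T\ln M}+\frac{M\zeta}{\ln M}\le\beta+M\zeta.$$
This shows that $(\mathbf A\bar{\mathbf x})_e\ge1-\beta-M\zeta$, so the returned vector is feasible. Finally, $\kappa\le2$, so (4) implies $\|\bar{\mathbf x}\|\le\kappa(1-\beta-M\zeta)\ell$. ◀

**Proof of Theorem 1.2.** Some guess satisfies $\mathrm{OPT}\le\ell\le(1+\beta)\mathrm{OPT}$. By Lemmas 4.4 and 4.5, the output is feasible and has value at most
$$\kappa(1+\beta)\mathrm{OPT}\le(1+8\beta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

The number of passes is
$$O\Big(TJ+\frac{WJ}\beta\Big)=O\Big(\frac{\log n}{\varepsilon\log M}+\frac M{\varepsilon^2}\Big)=O\Big(\frac{\log n}{\varepsilon\log\log n}\Big),$$
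because $M/\varepsilon=O((\log n)^{1-\gamma/2})$. There are polylogarithmically many guesses, and each uses $\widetilde O((m+n)s^8)=\widetilde O((m+n)n^{0.8\gamma})$ bits. ◀

## A Omitted Proofs

### A.1 Proof of Lemma 3.2

Set each interior value $\varphi_e(j,a)$ to 1 independently with probability $\rho$. Put $g=\min(k,r)$, so that $|I_t|\le g-1$.

Fix $t$ and a sequence of names, and let $\mu=|\mathcal U_t|\rho^{|I_t|}$ be the expected size of $E_t$. Since $|\mathcal U_t|\ge n/(2(k+r))$, condition (1) gives
$$\rho\mu\ge25(k+r)\log|\Omega|.$$

By the Chernoff bound, $|E_t|<\mu/2$ with probability at most $e^{-\mu/8}$. For $j\in I_t$ and $a\ne v_j$, the number of $e\in E_t$ with $\varphi_e(j,a)=1$ is binomial with mean $\rho\mu$. It exceeds $2\rho\mu$ with probability at most $e^{-\rho\mu/3}$.

Each of these bad events has probability less than $\exp(-3(k+r)\log|\Omega|)$. Over all windows and names, their number is at most $(k+r)g|\Omega|^g\le\exp(3(k+r)\log|\Omega|)$. So some choice of tests avoids them all, and that choice has the required properties. ◀

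### A.2 Proof of Lemma 4.1

Give each stream pair $(e,S)$ weight $u_ec_S$, and discard pairs of weight zero. Let $\theta=\eta/\lceil\log(mn)\rceil$ and $K=\lceil(m+n)/\theta^2\rceil$. A *rectangle* is a product of a subset of $\mathcal U$ and a subfamily of $\mathcal F$.

Any collection of pairs of total weight $Z$ can be *compressed* to $K$ of its pairs, with repetition and each of weight $Z/K$, so that the weight of every rectangle changes by at most $\theta Z$. To see this, sample $K$ pairs independently in proportion to weight. By Hoeffding's inequality and a union bound, the failure probability is at most $2^{m+n+1}e^{-2K\theta^2}<1$. A valid compression can therefore be found by enumerating candidates and rectangles, using $\widetilde O(K)$ working space.

Cut the stream into batches of $K$ pairs, which have rank 0. Whenever two batches have the same rank, compress their union into one batch of the next rank. Keep the last incomplete batch as it is. Ranks never exceed $\log(mn)$, so $O(\log(mn))$ batches are stored at any time.

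Compression preserves total weight, and the compressions at a given rank represent disjoint parts of the stream. The total error on any rectangle is thus at most $\theta\log(mn)\,\mathbf u^\top\mathbf{Ac}\le\eta\,\mathbf u^\top\mathbf{Ac}$.

Let $B_{e,S}$ be the final weight of $(e,S)$ divided by $u_ec_S$, or zero if the pair is not stored. The expression $\mathbf y^\top(\mathbf A-\mathbf B)\mathbf x$ is bilinear in the ratios $y_e/u_e$ and $x_S/c_S$, which lie in $[0,1]$. Its absolute value is maximized when all ratios are 0 or 1, and it then equals the error on a rectangle. ◀

### A.3 Bit complexity in Theorem 1.2

In the stated range of parameters, $T$, the number of rejections and the number of guesses are all $\mathrm{polylog}(n)$. Set weights are integers of $\mathrm{polylog}(n)$ bits. Because of the rounding in step 4, element weights are at most $M^T$ and have the common denominator $(m/\beta)^T$. Each guess $\ell$ is a rational number of $\mathrm{polylog}(n)$ bits.

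Hence every call to **oracle** receives vectors whose entries have $\mathrm{polylog}(n)$ bits over a common denominator. A weight stored by the sketch is either an original weight or a sum of original weights divided by $K$. The search in Lemma 4.2 can work directly with these weights and with the ratios $\hat x_S/c_S$ and $\hat y_e/u'_e$, which are multiples of $1/G$. It evaluates the gap by the explicit formula (3), with $\mathbf B$ in place of $\mathbf A$. All arithmetic is therefore exact and uses $\mathrm{polylog}(n)$ bits per number. ◀
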